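# How Much Can a Given LLM Prior Help RL? The Sample Complexity for Every Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large language model (LLM) can supply a policy prior for reinforcement learning (RL). Existing theory shows that learning becomes cheaper when an optimal policy is within KL divergence $\kappa$ of the prior, but its bounds pay for every state and action and are the same for all priors. We characterize the sample complexity of each individual prior. It is governed by a branching profile $D(t)$, which counts the alternatives that the prior leaves open at probability scale $e^{-t}$. With total reward at most $B$, the number of episodes needed for $\epsilon$-optimality is
$$\frac{B^2}{\epsilon^2}\sup_{2\le t\le B\kappa/\epsilon}\min\Big\{1,\frac\kappa t\Big\}D(t),$$
up to logarithmic factors in the episode count and in $\epsilon$. There is no lower-order term and no separate dependence on the numbers $S$ and $A$ of states and actions. For the worst prior and $B=H$, the formula gives $\widetilde O(H^3SA\min\{1,\kappa\}/\epsilon^2)$.

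## 1 Introduction

LLMs propose plausible actions without task-specific data, and RL can correct their mistakes from feedback. Zhang et al. (2024a) combine the two in LINVIT, a value iteration algorithm regularized toward the LLM policy. When $\mathrm{KL}(\pi^*\Vert\pi^{\rm LLM})\le\kappa$, their analysis gives $\widetilde O(H^6SA^4\kappa/\epsilon^2)$ episodes at horizon $H$. (The factor $\kappa$ comes from their proof and is omitted in their displayed theorem.) Tiapkin et al. (2024) obtain $\widetilde O(H^5S^2A\kappa/\epsilon^2)$ through the same reduction. Ignoring the prior costs $\widetilde O(H^3SA/\epsilon^2)$ (Zhang et al., 2024b).

These bounds see the prior only through $\kappa$. In language tasks, however, $S$ and $A$ are enormous, the prior is almost certain at many states, and most actions have tiny probability. Better exponents for $H$, $S$ and $A$ cannot capture this structure. We therefore ask:

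> *Given one particular prior, how many episodes are necessary and sufficient to learn a near-optimal policy?*

We answer this question for every prior, with an upper bound (Theorem 4.2) and a lower bound (Theorem 4.3) in terms of the same quantity. Our algorithm, *Tiered Override Value Iteration* (TOVI), replaces KL regularization by a sequence of prices. It sorts actions into tiers by their prior probability and charges each episode for the highest tier it uses. The main step shows that the size of a tier matters only in proportion to the probability that a good policy needs that tier.

## 2 Background

**Reinforcement Learning.** We consider an episodic MDP with $S$ states, $A\ge2$ actions and horizon $H$. We call $z=(h,s)$ a *site*. The initial distribution is unknown, as is the law of the reward and next state for each site and action. Rewards are nonnegative and sum to at most $B$ along every possible trajectory. The model of Zhang et al. (2024a), with known rewards in $[0,1]$ and a fixed initial state, is a special case with $B=H$.

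Policies may depend on the history of the episode. We write $V^\pi$ for the expected total reward and $V^*$ for its maximum. An action is *optimal* at $(h,s)$ if it maximizes $Q_h^*(s,\cdot)$.

**Learning with a Policy Prior.** The learner knows the prior $\nu_z=\pi_h^{\rm LLM}(\cdot\mid s)$ and a number $\kappa>0$. It is promised that some optimal policy, possibly stochastic, satisfies
$$\mathrm{KL}(\pi^*\Vert\pi^{\rm LLM})=\sum_{h=1}^H\mathbb E_{\pi^*}\Big[\mathrm{KL}\big(\pi_h^*(\cdot\mid s_h)\,\Vert\,\pi_h^{\rm LLM}(\cdot\mid s_h)\big)\Big]\le\kappa .$$
For a fixed prior, let $T^*(\epsilon,\delta)$ be the least number of episodes with which some algorithm achieves $V^*-V^{\hat\pi}\le\epsilon$ with probability at least $1-\delta$ in every such MDP. Queries to the prior are free. The letters $c$ and $C$ denote positive absolute constants.

## 3 Using the Prior to Price Deviations

**Motivation.** Roughly speaking, a policy with KL budget $\kappa$ can insist on an action of prior probability $e^{-t}$ in only a fraction $\kappa/t$ of its episodes. Such actions may be numerous, but their values are needed only to accuracy $\epsilon t/\kappa$. TOVI charges this amount for using them. The price costs a good policy only $O(\epsilon)$, and it keeps the learner from chasing estimation noise.

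If $\epsilon\ge B\min\{1,\kappa\}$, TOVI returns the prior. Otherwise it sets $t_0=0$ and
$$\ell=2\log\frac{eH}{\min\{1,\kappa\}},\quad t_j=2^{j-1}\max\{\kappa,2\}\ \ (j\ge1),\quad \lambda_j=\frac{\epsilon t_j}{200\kappa},\quad J=\max\{j:\lambda_j\le B\}\ge1. \tag{1}$$

> **Algorithm 1: TOVI.** Input: $\epsilon$, $\kappa$, and integers $\Lambda,K$.
> 1. Draw candidate actions and form the MDPs $\mathcal M_1,\dots,\mathcal M_J$.
> 2. For each nontrivial tier $j$, make $\Lambda$ independent runs of Explore on $\mathcal M_j$. Let $\Pi_j$ list all the policies returned.
> 3. Replay these policies to collect fresh data.
> 4. Return the policy $\hat\pi$ that is greedy in (3).

**Candidate Actions.** Let $a_z^\circ$ be a most likely action under $\nu_z$, and put $u_z=1-\nu_z(a_z^\circ)$. Site $z$ is *active at tier* $j\ge1$ if $u_z\ge e^{-t_j-\ell}$. Draw an independent i.i.d. sequence from $\nu_z$ at each site. If $z$ is active at tier $j$, let $\mathcal A_j(z)$ consist of $a_z^\circ$ and the first $\lceil\Lambda e^{t_j+\ell}\rceil$ draws. Otherwise, and for $j=0$, let $\mathcal A_j(z)=\{a_z^\circ\}$.

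We arrange these choices as a *tiered MDP*. This is a finite acyclic MDP with a terminal node $\bot$, a root that has one action, and nested action sets $\mathcal A_0(v)\subseteq\dots\subseteq\mathcal A_J(v)$ at each node $v$. The set $\mathcal A_0(v)$ contains a single *default* action. The tier of an action is the first $j$ for which it lies in $\mathcal A_j(v)$. Our tiered MDP is built as follows.

- The root action draws the initial state.
- Each site $z$ has a choice node with action sets $\mathcal A_j(z)$. If $z$ is inactive at tier 1, arrival at $z$ leads directly to this node.
- If $z$ is active at tier 1, arrival leads to a node $(z,b)$. The *suggestion* $b$ is sampled afresh from the empirical law of the tier-1 draws. The default action executes $b$, and one tier-1 action, *override*, moves to the choice node.

For any tiered MDP, let $\mathcal M_j$ be the MDP whose nodes are the root and the nodes with $|\mathcal A_j(v)|\ge2$, with action sets $\mathcal A_j(v)$. All other nodes are passed with the default action, and their rewards are accumulated. Let $\mathcal X_j$ be the set of node-action pairs of $\mathcal M_j$, and let $d_j=|\mathcal X_j|$. Tier $j$ is *trivial* if $d_j=1$. An episode of $\mathcal M_j$ costs one real episode.

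**Sampling Policies.** Explore runs for $K$ rounds on an acyclic MDP with $d$ pairs. Put $\iota=\log(2dK)$ and $\gamma=\lceil C_0\iota^2\rceil$ for a large constant $C_0$. Each pair $x$ has training samples, holdout samples and a coefficient $\beta_x$, which starts at $1$ and is kept between rounds.

In each round, let $n_x$ be the largest power of two not exceeding one ninth of the number of training visits to $x$. Set $n_x=0$ if there is no such power or if it is below $\gamma$. Compute $W$ backward, with $W(\bot)=0$ and $W(v)=\max_aW(v,a)$. If $n_x=0$, set $W(x)=1$. If $n_x=n>0$, take the first $2n$ training successors $v_1,v_1',\dots,v_n,v_n'$ of $x$ and its first $n$ holdout successors $\tilde v_i$, and put
$$\widehat E_x=\frac1n\sum_{i=1}^n\Big[W(v_i)+\frac{(W(v_i)-W(v_i'))^2}{16}\Big],\qquad \widetilde E_x=\frac1n\sum_{i=1}^nW(\tilde v_i).$$
Double $\beta_x$ as often as needed to obtain
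$$W(x):=\min\{1,\widehat E_x+\beta_x/n\}\ \ge\ \min\{1,\widetilde E_x+49\gamma/n\}. \tag{2}$$
Then run the $W$-greedy policy twice, once for training and once for holdout. Explore returns its $K$ greedy policies. It aborts if a required holdout sample is missing.

**Penalized Value Functions.** Run every policy in every $\Pi_j$ for $40\Lambda$ episodes, and let $N'(y)$ count the visits to $y\in\mathcal X_J$. Set $N(y)=\lfloor N'(y)/9\rfloor$ if $N'(y)\ge9\Lambda$, and $N(y)=0$ otherwise. Repeat these runs and keep the first $N(y)$ new samples $(R,v')$ of each pair $y$ of $\mathcal M_J$. If there are too few, return the prior.

Let $m$ record the highest tier used so far in the episode. With $\widehat V^m(\bot)=0$, compute
$$\widehat Q^m(y)=\frac1{N(y)}\sum_{(R,v')}\big[R+\widehat V^m(v')\big],\qquad \widehat V^m(v)=\max_a\big\{\widehat Q^{m'}(v,a)-(\lambda_{m'}-\lambda_m)\big\}, \tag{3}$$
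where $m'=\max\{m,\mathrm{tier}(v,a)\}$, and $\widehat Q^m(y)=0$ if $N(y)=0$.

## 4 Theory

We first define the quantity that replaces the size of the MDP.

**Definition 4.1 (Branching profile).** For $t\ge2$ and $r\ge0$, let
$$D(t)=\sum_{z:\,u_z\ge e^{-t}}\ \sum_{a\ne a_z^\circ}\min\{1,e^t\nu_z(a)\},\qquad \Gamma_r(\epsilon)=\frac{B^2}{\epsilon^2}\sup_{2\le t\le B\kappa/\epsilon}\min\Big\{1,\frac\kappa t\Big\}D(t+r).$$
An empty supremum is zero.

The function $D$ is nondecreasing and depends on the prior alone. Each site in its outer sum contributes at least $1$.

**Theorem 4.2 (Upper bound).** Fix any prior, $\kappa,\epsilon>0$ and $\delta\in(0,1)$. Let $\bar\Gamma=\Gamma_\ell(\epsilon/200)$, with $\ell$ as in (1), and let $L=\log((e+\bar\Gamma)/\delta)$. Set $\Lambda=\lceil C_1L\rceil$ and $K=\lceil C_2L^5\bar\Gamma\rceil$ for suitable absolute constants. Then TOVI uses at most
$$CL^8\,\bar\Gamma$$
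episodes, and $V^*-V^{\hat\pi}\le\epsilon$ with probability at least $1-\delta$.

*Proof.* The proof is in Appendix A.1. ∎

**Theorem 4.3 (Lower bound).** For every prior with $S\ge4$, every $\kappa>0$, $\epsilon\le B/32$ and $\delta<1/7$,
$$T^*(\epsilon,\delta)\ge c\,\Gamma_0(32\epsilon).$$
The same holds with known rewards in $[0,1]$ and a fixed initial state, if $B$ is replaced by $\lceil H/2\rceil$ and $D$ counts only the sites with $2\le h\le H/2$.

*Proof.* The proof is in Appendix A.2. ∎

Since $t+\ell\le t\ell$ for $t,\ell\ge2$, we have $\Gamma_\ell(\epsilon)\le\Gamma_0(\epsilon/\ell)$. Under the conditions of Theorem 4.3, the two results therefore give
$$c\,\Gamma_0(32\epsilon)\ \le\ T^*(\epsilon,\delta)\ \le\ CL^8\,\Gamma_0\Big(\frac{\epsilon}{200\ell}\Big). \tag{4}$$
Moreover, $\Gamma_0(\epsilon/x)\ge x^2\Gamma_0(\epsilon)$ for $x\ge1$. Hence (4) determines the best accuracy attainable from $T$ episodes up to a factor polylogarithmic in $T$, $H$, $1/\delta$ and $1/\min\{1,\kappa\}$. At a fixed $\epsilon$, the two sides of (4) can be further apart when $D$ grows quickly. We record four special cases.

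**The worst prior.** Since $D(t)\le HS(A-1)$, taking $B=H$ gives
$$T^*=\widetilde O\big(H^3SA\min\{1,\kappa\}/\epsilon^2\big)$$
for every $\epsilon$. This saves a factor of at least $H^3A^3$ over Zhang et al. (2024a) and $H^2S$ over Tiapkin et al. (2024). For the uniform prior, Theorem 4.3 with $t=\log(8A)$ matches it up to logarithms, also in the known-reward model. This requires $S,H\ge4$ and $\epsilon\le cH\min\{1,\kappa/\log(8A)\}$.

**Few decision points.** Suppose the prior is deterministic except at $F$ sites, where it supports at most $k$ actions. Then $T^*=\widetilde O(B^2Fk\min\{1,\kappa\}/\epsilon^2)$. This bound has no dependence on $S$, $A$ or $H$, although all transitions are unknown and stochastic.

**Confident priors.** Suppose every action other than $a_z^\circ$ has probability $e^{-\tau}$, where $\tau\ge2(\ell+\log A)$. Then $D(t+\ell)=0$ for $t<\tau/2$. For $S\ge4$ and $\epsilon\le(B/32)\min\{1,\kappa/\tau\}$, we obtain $T^*=\widetilde\Theta(B^2HSA\min\{1,\kappa/\tau\}/\epsilon^2)$. Confidence thus divides the KL budget by $\tau$, even though no action is excluded.

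**Unboundedly many actions.** Since $D(t)\le HSe^t$, every prior satisfies $T^*=\widetilde O(SH^3(B/\epsilon)^4e^{200B\kappa/\epsilon})$, whatever $A$ is. The exponential is necessary. If $t=B\kappa/(32\epsilon)\ge2$, Theorem 4.3 gives $T^*\ge c(B/\epsilon)HSe^t$ for the uniform prior on $A\ge e^t$ actions.

The worst-case rate also holds under a weaker promise, which allows infinite KL divergence.

**Proposition 4.4.** Suppose only that, in an episode, the prior takes some non-optimal action with probability at most $p$, where $p$ is known. Then $\widetilde O(B^2HSAp/\epsilon^2)$ episodes suffice. The KL promise implies this one with $p=1-e^{-\kappa}$.

*Proof.* The proof is in Appendix A.3. ∎

## 5 Related Work

**RL with a Policy Prior.** The closest results are those of Zhang et al. (2024a) and Tiapkin et al. (2024), who reduce the problem to learning a KL-regularized MDP. Later work on the regularized objective includes logarithmic regret (Zhao et al., 2025), near-optimal bandit regret (Ji et al., 2026), and sharp rates for discounted MDPs with a generative model (Liu, 2026). A rate that is the same for all reference policies can yield at best the first special case above. Narang et al. (2024) estimate value differences from a reference policy to obtain bounds that depend on the unknown MDP. Our planning analysis also cancels errors that policies share, and does so across a hierarchy of scales in the manner of chaining.

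**Exploration and Sample Reuse.** Our exploration routine adapts several earlier ideas. Bonuses of order $1/n$ come from Ménard et al. (2021). The coverage objective is close to those used in reward-agnostic exploration (Li et al., 2024; Ridel and Cohen, 2026). The union bound over doubling schedules is the profile method of Zhang et al. (2024b), and the holdout argument follows SparseValidate (Dwork et al., 2015). Subsampling actions is standard in infinite-armed bandits (Berry et al., 1997). Our lower bound uses waiting states as in Domingues et al. (2021) and the averaging argument of Auer et al. (2002).

## 6 Conclusion

The benefit of a policy prior is determined by its KL distance to an optimal policy together with its branching profile. We proved upper and lower bounds in terms of these two quantities for every prior. The bounds concern episodes and not computation, and TOVI needs to know $\kappa$, as LINVIT does. Whether the logarithmic gap in accuracy in (4) can be closed remains open.

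## References

- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Berry, Chen, Zame, Heath and Shepp (1997). Bandit problems with infinitely many arms. *Ann. Statist.*
- Domingues, Ménard, Kaufmann and Valko (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
- Dwork, Feldman, Hardt, Pitassi, Reingold and Roth (2015). Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629.
- Ji, Zhao, Zhao, Di and Gu (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
- Li, Yan, Chen and Fan (2024). Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278.
- Liu (2026). Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480.
- Ménard, Domingues, Jonsson, Kaufmann, Leurent and Valko (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
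- Narang, Wagenmaker, Ratliff and Jamieson (2024). Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856.
- Ridel and Cohen (2026). Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.
- Tiapkin et al. (2024). Demonstration-regularized RL. arXiv:2310.17303.
- S. Zhang, Zheng, Ke, Liu, Jin, Yuan, Yang, Yang and Wang (2024a). How can LLM guide RL? A value-based approach. arXiv:2402.16181.
- Z. Zhang, Chen, Lee and Du (2024b). Settling the sample complexity of online reinforcement learning. arXiv:2307.13586.
- Zhao, Ye, Xiong, Gu and Zhang (2025). Logarithmic regret for online KL-regularized reinforcement learning. *ICML*.

## A Proofs of the Main Results

### A.1 Proof of Theorem 4.2

By data processing, the prior takes only optimal actions with probability at least $e^{-\kappa}$. Any policy loses at most $B$ times the probability that it ever takes a non-optimal action. The prior is therefore $B\min\{1,\kappa\}$-optimal, and we may assume $\epsilon<B\min\{1,\kappa\}$.

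Let $M$ be the highest tier used in an episode. The first lemma shows that the tiered MDP is small and contains a good policy of low price.

**Lemma A.1 (Candidates).** With probability at least $1-(2D(t_J+\ell)+J)e^{-\Lambda}$, both of the following hold.

(a) Every nontrivial tier satisfies $d_j\le22\Lambda D(t_j+\ell)$.

(b) Some policy $\pi$ of the tiered MDP satisfies $V^*-V^\pi+2\mathbb E_\pi\lambda_M\le\epsilon/2$.

*Proof.* The proof is in §B.1. ∎

For a list of policies in an acyclic MDP, let $\mu(x)$ be the expected number of visits to $x$ when each policy is run once. Write $P_x$ for expectation over the successor of $x$. The *coverage cost* of the list is defined by
$$w(\bot)=0,\qquad w(v)=\max_aw(v,a),\qquad w(x)=\min\{1,\ 1/\mu(x)+P_xw\}.$$
Adding policies to the list can only decrease $w$.

**Lemma A.2 (Coverage).** With probability at least $1/2$, Explore returns a list with $w(\mathrm{root})\le Cd\iota^3/K$.

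*Proof.* The proof is in §B.2. ∎

Let $\mu_j$ and $w_j$ be these quantities for $\Pi_j$ in $\mathcal M_j$. Put $\alpha_j=w_j(\mathrm{root})$, with $\alpha_j=0$ for trivial tiers. The next lemma is the main step.

**Lemma A.3 (Planning).** Consider any tiered MDP with nonnegative rewards of total at most $B$, and prices $0<\lambda_j=2^{j-1}\lambda_1\le B$ for $1\le j\le J$. Given the lists $\Pi_j$, with probability at least $1-CJ^2d_Je^{-\Lambda}$, every policy $\pi$ satisfies
$$V^\pi-V^{\hat\pi}\le2\mathbb E_\pi\lambda_M+292B^2\sum_{j=1}^J\frac{\alpha_j}{\lambda_j}.$$

*Proof.* The proof is in §B.3. ∎

Each $t_j$ with $1\le j\le J$ lies in $[\max\{\kappa,2\},\,200B\kappa/\epsilon]$. If $\bar\Gamma=0$, no site is active and the tiered MDP has only one policy. The proof of Lemma A.1 then involves no random event, so this policy is $\epsilon/2$-optimal and no episodes are used.

Suppose $\bar\Gamma>0$. Taking $t=200B\kappa/\epsilon$ in Definition 4.1 gives
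$$\bar\Gamma\ge(200B/\epsilon)\max\{1,D(t_J+\ell)\}.$$
Since $\lambda_1\ge\epsilon/200$, it follows that $J=O(L)$. For large $C_1$, the following hold together with probability at least $1-\delta$: the conclusions of Lemmas A.1 and A.3, and the success of at least one run of Explore at each nontrivial tier. On this event,
$$V^*-V^{\hat\pi}\le\frac\epsilon2+\frac{C\Lambda\log^3(2d_JK)}{K\epsilon}\sum_{j=1}^JB^2\frac\kappa{t_j}D(t_j+\ell)\le\frac\epsilon2+\frac{CJ\Lambda\log^3(2d_JK)\,\bar\Gamma}{K}\,\epsilon .$$
Since $\log(2d_JK)=O(L+\log C_2)$, the right side is at most $\epsilon$ for large $C_2$. The number of episodes is at most $J\Lambda K(2+80\Lambda)=O(L^8\bar\Gamma)$. ∎

### A.2 Proof of Theorem 4.3

Fix $t\in[2,B\kappa/(32\epsilon)]$ with $D(t)>0$. Put $q=\min\{1,\kappa/t\}$ and $\Delta=8\epsilon/(Bq)\le1/4$. Let $D_z$ be the contribution of site $z$ to $D(t)$.

**Grouping actions.** At a site with $D_z>0$, make each action of mass at least $e^{-t}$ its own group. Pack the other actions greedily into groups of mass in $[e^{-t},2e^{-t})$, and merge the remainder, whose mass is below $e^{-t}$, into any group. The number $k_z$ of groups satisfies $D_z\le2k_z+1$.

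We also have $k_z\ge2$. If $\nu_z(a_z^\circ)\ge e^{-t}$, this follows from $u_z\ge e^{-t}$. Otherwise it follows from $2k_z+1>e^t\ge e^2$.

**The instances.** At each step, reserve the three states with the smallest $D_z$ as *waiting*, *good* and *bad* states. Let $\mathcal Z$ be the set of remaining sites with $D_z>0$. Since $S\ge4$, we have $k:=\sum_{z\in\mathcal Z}k_z\ge D(t)/12$.

Choose the initial distribution and action-independent transitions from the waiting states so that each $z\in\mathcal Z$ is reached with probability $qk_z/k$. Draw $\theta_z$ uniformly from the groups at $z$, independently over sites. An action at $z$ pays $B$ with probability $1/2+\Delta$ if it lies in $\theta_z$, and with probability $1/2$ otherwise. The process then stays in bad states. All other rewards are zero.

Consider the policy that conditions the prior on $\theta_z$ at each $z\in\mathcal Z$ and follows the prior elsewhere. It is optimal and has KL divergence at most $qt\le\kappa$. Hence every instance satisfies the promise.

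**Averaging.** Let $\hat\pi(i\mid z)$ be the probability that the output policy chooses group $i$, given that it reaches $z$. Its loss is
$$V^*-V^{\hat\pi}=8\epsilon\sum_{z\in\mathcal Z}\frac{k_z}k\big(1-\hat\pi(\theta_z\mid z)\big)\in[0,8\epsilon].$$
Fix $z$ and the other coordinates of $\theta$. Let $\mathbb P_i$ be the law of $T$ episodes when $\theta_z=i$, and let $\mathbb P_0$ be the law when no group at $z$ is favored. The chain rule and the Bernoulli bound $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$ give $\sum_i\mathrm{KL}(\mathbb P_0\Vert\mathbb P_i)\le4\Delta^2Tqk_z/k$. By Pinsker's and Jensen's inequalities,
$$\frac1{k_z}\sum_i\mathbb E_i\,\hat\pi(i\mid z)\le\frac12+\sqrt{2\Delta^2Tq/k}.$$
This is at most $3/4$ when $T\le B^2qk/(2048\epsilon^2)$. The average loss is then at least $2\epsilon$, so on some instance the loss exceeds $\epsilon$ with probability at least $1/7$. Taking the supremum over $t$ proves the first claim.

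For known rewards, start in a waiting state and use only sites with $2\le h\le H/2$. Let the Bernoulli outcome send the process permanently to the good or the bad states, and let good states pay $1$ at each step $h>H/2$. The same argument applies with $\lceil H/2\rceil$ in place of $B$. ∎

### A.3 Proof of Proposition 4.4

The last claim was shown at the start of §A.1. If $\epsilon\ge Bp$, return the prior. Otherwise take $J=1$ and $\lambda_1=\epsilon/(4p)$. At every site, draw suggestions from $\nu_z$ itself and allow all actions after an override, so that $d_1\le1+3HSA$.

Consider the policy that accepts optimal suggestions and replaces the others by optimal actions. It is optimal and has $\mathbb E\lambda_M\le\epsilon/4$. With $\Lambda=\lceil C\log(HSA/\delta)\rceil$, Lemmas A.2 and A.3 give
$$V^*-V^{\hat\pi}\le\frac\epsilon2+\frac{CB^2HSAp\,\iota^3}{K\epsilon}.$$
Taking $K=\widetilde O(B^2HSAp/\epsilon^2)$ completes the proof. ∎

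## B Proofs of Auxiliary Lemmas

We use a standard counting bound. Let $I_k$ be adapted indicators with conditional means $p_k$. Both $\exp\sum(I_k-2p_k)$ and $\exp\sum(p_k/2-I_k)$ are supermartingales. By Ville's inequality, each of
$$\sum I_k\le2\sum p_k+x,\qquad \sum I_k\ge\tfrac12\sum p_k-x \tag{5}$$
holds at all times with probability at least $1-e^{-x}$.

We also represent the samples of each pair as an i.i.d. *stack* drawn in advance, whose $i$-th entry is read at the $i$-th visit. Different stacks are independent.

### B.1 Proof of Lemma A.1

**Part (a).** Put $D=D(t_j+\ell)$. A nontrivial tier has an active site, so $D\ge1$. There are at most $D$ active sites. Together they have at most $D$ actions $a\ne a_z^\circ$ of mass at least $e^{-t_j-\ell}$. The expected number of draws that land on their remaining actions $a\ne a_z^\circ$ is at most $2\Lambda D$. By (5), with probability at least $1-e^{-\Lambda}$,
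$$\sum_{z\text{ active}}|\mathcal A_j(z)|\le2D+4\Lambda D+\Lambda\le7\Lambda D.$$
An active site contributes at most $3|\mathcal A_j(z)|$ pairs to $\mathcal M_j$, and an inactive site contributes none. This proves (a).

**A potential for part (b).** Set $\Phi=0$ after step $H$. Working backward, let $f_z(a)=\mathbb E[\Phi(z')\mid z,a]$ if $a$ is optimal at $z$, and $f_z(a)=\infty$ otherwise. Define
$$\Phi(z)=-\log\mathbb E_{a\sim\nu_z}e^{-f_z(a)}\in[0,\infty].$$
The Gibbs variational inequality gives $\Phi(z)\le\mathrm{KL}(\rho\Vert\nu_z)+\mathbb E_\rho f_z$ for every distribution $\rho$. The policy $\pi^*$ almost surely takes only optimal actions, so backward induction gives $\mathbb E\Phi(z_1)\le\kappa$ at the initial site $z_1$.

For a site with $\Phi(z)<\infty$, define
$$\mathcal G_1=\{a:f_z(a)\le\Phi(z)+e^{-\ell}\},\qquad \mathcal G_j=\{a:f_z(a)\le\Phi(z)-t_j/4\}\quad(j\ge2).$$
These sets contain only optimal actions, decrease with $j$, and are eventually empty. Some index $j=j(z)$ satisfies $\nu_z(\mathcal G_j)\ge e^{-t_j-\ell}$. Indeed, $e^{\Phi(z)-f_z}\le e^{t_j/2}$ on $\mathcal G_j\setminus\mathcal G_{j+1}$, so otherwise
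$$1=\mathbb E_{\nu_z}e^{\Phi(z)-f_z}\le\exp(-e^{-\ell})+e^{-\ell}\sum_{j\ge1}e^{-t_j/2}\le1-0.6e^{-\ell}+0.53e^{-\ell}<1 .$$

We need two properties at each such site:

1. If $j(z)\le J$, then $\mathcal A_{j(z)}(z)$ meets $\mathcal G_{j(z)}$.
2. The suggestion $b$ satisfies $\mathbb E_b[1-e^{-f_z(b)}]\le1-e^{-\Phi(z)}+e^{-\ell/2}$. Here we take $b=a_z^\circ$ if $z$ is inactive at tier 1.

If $z$ is inactive at tier $j(z)$, then $\nu_z(\mathcal G_{j(z)})>u_z$. Thus $a_z^\circ\in\mathcal G_{j(z)}$ and property 1 holds. If $z$ is active at that tier, property 1 fails with probability at most $e^{-\Lambda}$.

Property 2 holds at sites inactive at tier 1 because $u_z<e^{-\ell}$. At the other sites it fails with probability at most $e^{-\Lambda}$, by Hoeffding's inequality. At most $D(t_J+\ell)$ sites are active at any tier, which gives the stated probability.

**An overriding policy.** At site $z$, let $\pi'$ play an action from property 1. If $j(z)>J$, it *gives up* and uses defaults from then on. Define the *charge* of an episode to be $t_{J+1}$ if the policy gives up, and $t_M$ otherwise.

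The charge is at most $t_1$ plus the sum of $t_{j(z)}$ over the steps with $j(z)\ge2$, up to and including the step of giving up. Each such step lowers the potential in expectation by at least $t_{j(z)}/4$. This includes giving up, after which we set the potential to zero, because $\mathcal G_{j(z)}\neq\emptyset$ implies $\Phi(z)\ge t_{j(z)}/4$. Every other step raises it in expectation by at most $e^{-\ell}\le1/H$. Starting from $z$, the expected charge of $\pi'$ is therefore at most
$$t_1+4+4\Phi(z). \tag{6}$$
If $\kappa\ge1$, take $\pi=\pi'$. Its expected charge is at most $10\kappa$.

**The case $\kappa<1$.** Now $t_1=2$. Let $\pi$ accept suggestions as long as $\Phi(z)\le1$ and $f_z(b)\le1$, and switch permanently to $\pi'$ at the first site where either condition fails. Let $\Psi(x)=1-e^{-x}$ on $[0,1]$, extended linearly with slope $1/e$ beyond $1$. This function is concave and satisfies $\Psi(x)\le x$.

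We show by backward induction that the expected charge from $z=(h,s)$, before any switch, is at most
$$16\Psi(\Phi(z))+16(H-h+1)e^{-\ell/2}.$$

- If $\Phi(z)>1$, this follows from (6), since $6+4x\le16\Psi(x)$ for $x\ge1$.
- If $\Phi(z)\le1$ and $f_z(b)>1$, then (6) is at most $10\le16(1-e^{-f_z(b)})$.
- If $b$ is accepted, the induction hypothesis and Jensen's inequality give at most $16(1-e^{-f_z(b)})+16(H-h)e^{-\ell/2}$.

Averaging the last two cases with property 2 completes the induction. Since $He^{-\ell/2}\le\kappa$, the expected charge of $\pi$ is at most $32\kappa$.

In both cases, $\pi$ takes optimal actions until it gives up, and $B<\lambda_{J+1}$. Hence
$$V^*-V^\pi+2\mathbb E_\pi\lambda_M\le3\cdot\frac{\epsilon}{200\kappa}\cdot32\kappa\le\frac\epsilon2.\qquad∎$$

### B.2 Proof of Lemma A.2

Suppose $Y_1,\dots,Y_n$ are i.i.d. with $|Y_i-\mathbb EY_i|\le2$ and variance at most $3\sigma^2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
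$$\mathbb E\exp\Big\{\frac n{48}\Big(|\bar Y-\mathbb EY_1|-\frac{\sigma^2}{16}\Big)\Big\}\le2. \tag{7}$$
Fix a function $W$ with values in $[0,1]$, and let $\sigma^2$ be its variance under $P_x$. Then (7) applies to $\widetilde E_x$, which has mean $P_xW$. It also applies to $\widehat E_x$, whose summands have mean $P_xW+\sigma^2/8$ and variance at most $2\sigma^2+\sigma^2/64$.

We first analyze an ideal run that reads holdout samples directly from their stacks. The real run agrees with it unless it aborts.

**Step 1: The holdout remains accurate.** A doubling requires $\beta_x<n_x\le K$. Thus the values of $\beta_x$ over the rounds form a nondecreasing sequence of powers of two bounded by $2K$. There are $e^{O(\iota^2)}$ such sequences.

Fix $x$ and force $\beta_x$ to follow one such sequence. The resulting run is independent of the holdout stack of $x$, so (7) applies to $\widetilde E_x$ in each of its rounds. The ideal run equals one of these forced runs. For large $C_0$, a union bound shows that with probability at least $1-1/(8K)$,
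$$|\widetilde E_x-P_xW|\le\sigma^2/16+48\gamma/n_x \tag{8}$$
in all rounds and for all pairs with $n_x>0$. Call this event $\mathcal E$.

**Step 2: The total training error is small.** A *schedule* specifies the nondecreasing sequences $n_x$ and $\beta_x$ for all pairs. There are $e^{O(d\iota^2)}$ schedules. Given a schedule, the function $W$ of each round is determined by the training stacks, and its values at the successors of $x$ depend only on stacks at later nodes.

For a fixed schedule, let $Z_x\ge0$ be the least number such that, in every round with $n_x>0$,
$$|\widehat E_x-P_xW-\sigma^2/8|\le\sigma^2/16+48Z_x/n_x. \tag{9}$$
Reveal the stacks in reverse topological order. By (7), the conditional mean of $e^{Z_x}$ is at most $2K+1$, so $\mathbb E\exp\sum_xZ_x\le(2K+1)^d$. Summing over schedules and applying Jensen's inequality, we obtain for the realized schedule
$$\mathbb E\sum_xZ_x\le Cd\iota^2. \tag{10}$$

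On $\mathcal E$, inequalities (8) and (9) give $\widetilde E_x-\widehat E_x\le48(\gamma+Z_x)/n_x$. Test (2) therefore passes whenever $\beta_x\ge48Z_x+97\gamma$. Hence $\beta_x\le96Z_x+194\gamma$ throughout.

**Step 3: $W(\mathrm{root})$ is small in some round.** Let $g(r)=r+r^2/2$. It is increasing and $2$-Lipschitz on $[0,1]$, and $P_xg(W)=g(P_xW)+\sigma^2/2$. With $W_k$ denoting the function of round $k$, put
$$e_k(x)=\big(g(W_k(x))-P_xg(W_k)\big)_+\le3/2 .$$
When $n_x>0$, (9) gives $W_k(x)\le P_xW_k+3\sigma^2/16+(48Z_x+\beta_x)/n_x$. Since $3/8<1/2$, we have $e_k(x)\le C(Z_x+\gamma)/n_x$ on $\mathcal E$.

The function $e_k$ is determined before the $k$-th training episode. Telescoping along this greedy episode gives
$$\mathbb E\sum_kW_k(\mathrm{root})\le\mathbb E\sum_k\ \sum_{x\text{ in training episode }k}e_k(x).$$
A pair receives at most $18\gamma$ training visits while $n_x=0$, and at most $9n$ while $n_x=n$. On $\mathcal E$ the double sum is thus at most $C\iota\sum_x(Z_x+\gamma)$. Off $\mathcal E$ it is at most $3Kd/2$. By (10), its expectation is $O(d\iota^3)$. Markov's inequality now gives $\min_kW_k(\mathrm{root})\le Cd\iota^3/K$ with probability at least $3/4$.

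**Step 4: $W$ bounds the coverage cost.** Apply (5), with deviation $\gamma$, to the training and holdout visits of the real run. With probability at least $7/8$, the following holds whenever $n_x>0$. The visit probabilities of $x$ under the policies played so far sum to at least $(9n_x-\gamma)/2\ge4n_x$, and $x$ has at least $2n_x-\gamma\ge n_x$ holdout samples. The run then does not abort, and $\mu(x)\ge n_x$ in every round.

Suppose that $\mathcal E$ also holds, and fix a round. If $W(x)<1$, then (2) and (8) imply
$$W(x)\ge P_xW-\sigma^2/16+1/\mu(x).$$
Let $\phi(r)=2r-r^2/2$, whose slope lies in $[1,2]$ on $[0,1]$. Since $P_x\phi(W)=\phi(P_xW)-\sigma^2/2$,
$$\phi(W(x))\ge\phi(P_xW)-\sigma^2/8+1/\mu(x)\ge P_x\phi(W)+1/\mu(x).$$
If $W(x)=1$, then $\phi(W(x))\ge1$. Backward induction gives $w\le\phi(W)\le2W$. The three failure probabilities sum to at most $1/2$. ∎

### B.3 Proof of Lemma A.3

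We may assume that tier $J$ is nontrivial and that every $\alpha_j<1$, since the claim is immediate otherwise. We work in $\mathcal M_J$. A *tier-$j$ policy* is one that uses only actions of tier at most $j$. Let $\pi|j$ follow $\pi$ until $\pi$ would exceed tier $j$, and use defaults from then on.

Define the uncovered pairs by $\mathcal U_j=\{x\in\mathcal X_j:w_j(x)=1\}$, with $\mathcal U_j=\emptyset$ for trivial tiers. Put $\mathcal U^m=\bigcup_{j\ge m}\mathcal U_j$. The root pair lies in none of these sets. For nontrivial $j$, the recursion for $w_j$ shows that any tier-$j$ policy started at a node $v$ of $\mathcal M_j$ satisfies
$$\mathbb E\Big[\sum_{x\in\mathcal X_j\text{ visited before }\mathcal U_j}\frac1{\mu_j(x)}\Big]+\mathbb P(\text{visit }\mathcal U_j)\le w_j(v)\le1. \tag{11}$$

For a pair $y$ with outcome $(R,v')$, write
$$\xi^m(y)=\widehat Q^m(y)-\mathbb E_y[R+\widehat V^m(v')],\qquad \sigma_m^2(y)=\mathrm{Var}_y[R+\widehat V^m(v')].$$
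By induction, $\widehat V^m(v)$ lies between $0$ and the largest possible total reward from $v$. In particular, $R+\widehat V^m(v')\in[0,B]$ at every reachable pair.

**Step 1: Sample sizes.** Let $\mu(y)$ be the expected number of visits to $y$ when all the lists are run once. Apply (5) to both replays. With probability at least $1-3d_Je^{-\Lambda}$, every $y$ satisfies
$$20\Lambda\mu(y)-\Lambda\le N'(y)\le80\Lambda\mu(y)+\Lambda,$$
and is visited at least $20\Lambda\mu(y)-\Lambda$ times in the second replay. If $N'(y)\ge9\Lambda$, this last number is at least $N'(y)/9$. So all required samples are available. If $y\notin\mathcal U_J$, then $\mu(y)\ge\mu_J(y)>1$, and hence
$$N(y)\ge19\Lambda\mu(y)/9-1\ge\Lambda\mu(y). \tag{12}$$
We condition on a first replay that satisfies these bounds, and regard (3) as computed from the stacks of the second replay.

**Step 2: Errors along default paths.** Let $m\le j$. Consider the path that starts with a pair $x$ and then uses defaults. Stop it on arrival at a node of $\mathcal M_j$ or at $\bot$, or just before its first pair in $\mathcal U^m$. Let $G_j^m(x,y)$ be the probability that the path contains $y$, and put
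$$\Xi_j^m(x)=\sum_yG_j^m(x,y)\,\xi^m(y).$$
This is zero for $x\in\mathcal U^m$.

Fix a nontrivial tier $j$, a pair $x\in\mathcal X_j\setminus\mathcal U^m$ and $\theta\in(0,1/B]$. We claim that, with probability at least $1-2e^{-\Lambda}$,
$$|\Xi_j^m(x)|\le\theta\sum_yG_j^m(x,y)\,\sigma_m^2(y)+\frac1{\theta\mu_j(x)}. \tag{13}$$
Policies in $\Pi_j$ use defaults between nodes of $\mathcal M_j$, so $\mu(y)\ge\mu_j(x)G_j^m(x,y)$. By (12), every $y$ with $G_j^m(x,y)>0$ has
$$c_y:=\Lambda\mu_j(x)G_j^m(x,y)/N(y)\le1.$$
These weights do not depend on the second replay. We can write $\Lambda\mu_j(x)\Xi_j^m(x)=\sum_y\sum_{i\le N(y)}c_y\zeta_{y,i}$, where $\zeta_{y,i}$ is the centered value of $R+\widehat V^m(v')$ for the $i$-th sample of $y$.

In reverse topological order, the $\zeta_{y,i}$ are martingale differences bounded by $B$, with conditional variances $\sigma_m^2(y)$. Therefore
$$\mathbb E\exp\Big(\pm\theta\sum_{y,i}c_y\zeta_{y,i}-\theta^2\sum_yc_y^2N(y)\sigma_m^2(y)\Big)\le1.$$
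Markov's inequality and $c_y^2\le c_y$ give (13).

Take a union bound over $j$, $m$, $x$ and $\theta\in\{1/(4B),\theta_j\}$, where $\theta_j=\lambda_j/(72B^2)$. From now on the data are fixed, and expectations refer to a new episode.

**Step 3: Total variance.** Run any tier-$m$ policy from a reachable node, and stop it just before $\mathcal U^m$. Writing $y_i=(v_i,a_i)$ for its pairs, we claim that
$$\mathbb E\sum_i\sigma_m^2(y_i)\le18B^2. \tag{14}$$
Let $Y_i=B-\sum_{i'<i}R_{i'}-\widehat V^m(v_i)\in[0,B]$. Since $\widehat V^m(v_i)\ge\widehat Q^m(y_i)$, the conditional mean of $Y_{i+1}$ is at least $Y_i-|\xi^m(y_i)|$. Its conditional variance is $\sigma_m^2(y_i)$. Telescoping $Y_i^2$ gives
$$\mathbb E\sum_i\sigma_m^2(y_i)\le B^2+2B\,\mathbb E\sum_i|\xi^m(y_i)|.$$
With $j=J$ and $\theta=1/(4B)$, (13) reads $|\xi^m(y)|\le\sigma_m^2(y)/(4B)+4B/\mu_J(y)$. By (11), $\mathbb E\sum_i1/\mu_J(y_i)\le1$. Substituting these two bounds proves (14).

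**Step 4: Assigning each error to a tier.** Run any policy $\pi$ from the root. Let $m_i$ be the highest tier among $y_1,\dots,y_i$, and let $p_j=\mathbb P_\pi(M\ge j)$. Let $\tau$ be the first $i$ with $v_i=\bot$ or $y_i\in\mathcal U^{m_i}$.

Set $F^m(v)=0$ if $v$ is $\bot$ or a node of $\mathcal M_m$, and $F^m(v)=\Xi_m^m(v,\text{default})$ otherwise. For $y\notin\mathcal U^m$, we have $\xi^m(y)=\Xi_m^m(y)-\mathbb E_yF^m(v')$. Consequently,
$$\mathbb E_\pi\sum_{i<\tau}\xi^{m_i}(y_i)=\Xi_0^0(y_1)+\mathbb E_\pi\sum_{i=2}^{\tau}\big[\Xi_{m_i}^{m_i}(y_i)-F^{m_{i-1}}(v_i)\big],$$
where the $\Xi$ term at $i=\tau$ is zero. The root term $\Xi_0^0(y_1)$ does not depend on $\pi$.

Suppose $m_i=m_{i-1}=m$. If $v_i$ is not a node of $\mathcal M_m$, then $y_i$ is a default pair and the bracket vanishes. If $v_i$ is such a node, then $F^m(v_i)=0$. If instead $m_i>m_{i-1}$, then $y_i\in\mathcal X_{m_i}$. The last expectation therefore equals $\sum_j(I_j-I_j')$, summed over nontrivial tiers, where
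$$I_j=\mathbb E_\pi\sum_{i<\tau}\mathbf 1\{m_i=j,\ y_i\in\mathcal X_j\}\,\Xi_j^j(y_i),\qquad I_j'=\mathbb E_\pi\sum_{2\le i\le\tau}\mathbf 1\{m_{i-1}<m_i=j\}\,F^{m_{i-1}}(v_i).$$

*The term $I_j$.* Apply (13) with $\theta_j$ to each summand. The policy $\pi|j$ visits all these pairs before $\mathcal U_j$. By (11), the terms $1/\mu_j$ have expected sum at most $\alpha_j$.

The default paths that start at these pairs are disjoint parts of the trajectory of $\pi|j$, between its entry into tier $j$ and its first pair in $\mathcal U^j$. Entry has probability at most $p_j$. By (14), the variance terms have expected sum at most $18B^2p_j$.

*The term $I_j'$.* Suppose the tier jumps from $m$ to $j$ at $v_i$. Then $v_i$ is a node of $\mathcal M_j$, as is every node of $\mathcal M_m$. Cut the path that defines $F^m(v_i)$ at the nodes of $\mathcal M_j$. This expresses $F^m(v_i)$ as the expected sum of $\Xi_j^m(x)$ over the pairs $x\in\mathcal X_j$ on that path. Apply (13) with $\theta_j$ to each of them.

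On the event of the jump, the tier-$j$ policy $\pi|(j-1)$ follows this path. Both the path and the preceding pairs avoid $\mathcal U_j$, so (11) again bounds the terms $1/\mu_j$ by $\alpha_j$ in expectation. The jump happens at most once and has probability at most $p_j$. Applying (14) to the default policy from $v_i$ bounds the variance terms by $18B^2p_j$.

Thus both $|I_j|$ and $|I_j'|$ are at most $18\theta_jB^2p_j+\alpha_j/\theta_j$. Since $\sum_j\lambda_jp_j\le2\mathbb E_\pi\lambda_M$,
$$\Big|\mathbb E_\pi\sum_{i<\tau}\xi^{m_i}(y_i)-\Xi_0^0(y_1)\Big|\le\mathbb E_\pi\lambda_M+144B^2\sum_j\frac{\alpha_j}{\lambda_j}. \tag{15}$$

**Step 5: Comparing policies.** Telescoping (3) up to $\tau$ gives
$$\mathbb E_\pi\Big[\sum_{i<\tau}R_i-\lambda_{m_{\tau-1}}+\widehat V^{m_{\tau-1}}(v_\tau)\Big]\le\widehat V^0(\mathrm{root})-\mathbb E_\pi\sum_{i<\tau}\xi^{m_i}(y_i),$$
with equality for $\hat\pi$. The left side differs from $V^\pi-\mathbb E_\pi\lambda_M$ by at most $2B\,\mathbb P_\pi(v_\tau\ne\bot)$. If $y_\tau\in\mathcal U_j$ with $j\ge m_\tau$, then $\pi|j$ visits $\mathcal U_j$. Hence (11) gives $\mathbb P_\pi(v_\tau\ne\bot)\le\sum_j\alpha_j$.

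Put $V_0=\widehat V^0(\mathrm{root})-\Xi_0^0(y_1)$ and $\eta=146B^2\sum_j\alpha_j/\lambda_j$. Using (15) and $\lambda_j\le B$, we obtain
$$V^\pi\le V_0+2\mathbb E_\pi\lambda_M+\eta,\qquad V^{\hat\pi}\ge V_0-\eta .$$
In the second inequality, the price paid by $\hat\pi$ cancels the term $\mathbb E_{\hat\pi}\lambda_M$ in (15). Subtracting the two inequalities proves the lemma. ∎
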